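# Fully Unconstrained Online Learning with Any Loss Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner that knows neither the largest gradient norm $G$ nor the comparator norm $\|w_\star\|$ must pay a penalty on top of the ideal regret. Several incomparable penalties are known, including the $\widetilde O(G^2/\gamma+\gamma\|w_\star\|^2)$ of Cutkosky and Mhammedi. We determine the whole trade-off. Given a budget for the regret at the origin, which may be any function of the past gradient norms, we identify the penalty it forces on every other comparator. One algorithm attains this penalty within a factor arbitrarily close to $1$, on every sequence of norms, up to the ideal regret with its logarithmic factors. The algorithm therefore competes with every achievable guarantee that is stated in terms of norms. As a special case, we replace $G^2$ in the bound above by a quantity that is never larger and is zero unless some gradient dwarfs its predecessors.

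## 1 Unconstrained Online Learning

We study online convex optimization in its usual linearized form [12].

> **Protocol 1. Online learning.** For $t=1,\dots,T$:
> 1. The learner plays $w_t\in\mathbb R^d$.
> 2. The learner observes $g_t\in\mathbb R^d$ and loses $\langle g_t,w_t\rangle$.
>
> The regret against $w_\star$ is $\mathrm{Regret}_T(w_\star)=\sum_{t=1}^T\langle g_t,w_t-w_\star\rangle$.

Write $U=\|w_\star\|$, $G=\max_t\|g_t\|$ and $V=\sum_t\|g_t\|^2$. The ideal regret is $\widetilde O(U\sqrt V)$. It is out of reach when both $U$ and $G$ are unknown [4, 11]. Cutkosky and Mhammedi [5, Theorem 1] add the following penalty to it, for parameters $\gamma,\epsilon,h_1>0$:

$$
O\left[\epsilon G+\gamma\epsilon^2+\frac{G^2}{\gamma}\log\Big(e+\frac G{h_1}\Big)+\gamma U^2\log\Big(e+\frac{U^2}{\epsilon^2}\log\Big(e+\frac G{h_1}\Big)\Big)\right].\tag{1}
$$

Other algorithms pay roughly $G\sqrt T+GU^3$ [2, 11], or a term exponential in the growth rate of the gradients [4]. Each of these accepts some regret at the origin and pays a corresponding price for distant comparators.

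**The new upper bound.** We let the user prescribe the regret at the origin as a function $F$ of $\|g_1\|,\dots,\|g_T\|$, called the *budget*. A scalar recursion assigns to $F$ a *price* $\Lambda_F(U)$. For any fixed $\delta\in(0,1/4]$, we obtain

$$
\mathrm{Regret}_T(w_\star)\le(1+4\delta)\big(F+\Lambda_F(U)\big)+\widetilde O\big(\epsilon G+U\sqrt V\big).\tag{2}
$$

This form needs a mild monotonicity condition on $F$. Without any condition, the budget is charged once for each large jump in the gradient norm. Conversely, every algorithm that respects $F$ can be forced to pay $\Lambda_F(U)$, for *every* comparator and *every* prescribed sequence of norms.

**Comparison with previous bounds.** The closest work is [5] and its successors. Kwon [10] gives a simpler algorithm whose bound is similar to that of [5] up to logarithms. Grand-Clément, Kwon and Orabona [8] give a guarantee with a correction for the increases of the largest gradient norm. Zhao et al. [14] extend [5] to gradient-variation bounds. Each of these concerns a particular penalty. Foster, Rakhlin and Sridharan [7] study the achievability of general adaptive bounds through sequential complexities. Our characterization is explicit and comes with an algorithm. It has the following consequences.

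- **One algorithm covers all trade-offs.** Given only the value at the origin of an achievable bound, it competes with that bound at all comparators (Corollary 9). This answers the question in [5] of unifying the quadratic and cubic bounds.
- **The penalty (1) improves, sometimes polynomially.** Its logarithms and the guess $h_1$ disappear, and $G^2$ is charged only for outliers. On heavy-tailed sequences with finite variance, this can replace a term of order nearly $T$ by a bounded one (Theorem 5).
- **New trade-offs become available.** We obtain a two-parameter family joining the quadratic and cubic penalties, and a scale-free second-order bound (Theorems 6 and 7).
- **The lower bounds are pointwise.** In [5], the hard values of $G$ and $U$ depend on the algorithm, and removing this dependence is left open. For algorithms with a given budget, ours hold for all $G$, $U$ and $T$ (Corollary 10).

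## 2 Notation

Norms are Euclidean. We write $(x)_+=\max(x,0)$ and $\log_+x=(\log x)_+$. Let $a_t=\|g_t\|$, and let $a_{1:t}$ denote the tuple $(a_1,\dots,a_t)$. Put

$$
A_t=\sum_{i\le t}a_i,\qquad V_t=\sum_{i\le t}a_i^2,\qquad G_t=\max(G_0,a_1,\dots,a_t),
$$

with $V=V_T$ and $G=G_T$. Here $G_0\ge0$ is an optional initial guess, equal to $0$ unless stated otherwise.

Fix $\delta\in(0,1/4]$ and $\epsilon>0$. The *hint* for round $t$ is $h_t=G_{t-1}/\delta$. Round $t$ is a *jump* if $a_t>h_t$, and $J$ is the set of jumps up to time $T$. Each jump exceeds the previous one by a factor of more than $1/\delta$, so

$$
\sum_{t\in J,\ t\le\ell}a_t\le\frac{a_\ell}{1-\delta}\qquad\text{for every }\ell\in J.\tag{3}
$$

The ideal regret, with its logarithmic factors, is

$$
\mathcal I=U\sqrt{VL}+\frac{\epsilon G+UGL}{\delta^2},\qquad 
L=\log\Big(e+\frac{U\sqrt N\log^2N}{\epsilon}\Big),\qquad N=3+\sum_{t\le T}\frac{a_t^2}{G_t^2},
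$$

where $0/0=0$. Note that $N\le T+3$. The notation $O(\cdot)$ hides only absolute constants.

## 3 Overview of Approach

We first define the price of a budget and state the main theorem. We then reduce Protocol 1 to a game in which the learner only chooses a radius (Section 3.2). The main technical step is a strategy for that game (Section 3.3).

### 3.1 Budgets and Their Prices

A *budget* is any function $F$ from finite sequences of nonnegative numbers to $[0,\infty)$. An algorithm *respects* $F$ if $\mathrm{Regret}_t(0)\le F(a_{1:t})$ for all $t$ and all gradient sequences.

As in [13], think of $-\mathrm{Regret}_t(0)$ as wealth. A learner with wealth $k\ge0$ must be able to absorb a gradient of any norm $a$. The largest norm it can afford to play in round $t$ is therefore

$$
\rho_t(k)=\inf_{a>0}\frac{k+F(a_{1:t-1},a)}{a}.\tag{4}
$$

This function is finite, nonnegative, nondecreasing in $k$, and known before round $t$.

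A *plan* is a sequence $c$ with $0\le c_t\le a_t$. It describes gradients whose components along a fixed direction are $-c_t$. Always playing the largest affordable point in that direction yields the wealth

$$
k_0(c)=0,\qquad k_t(c)=k_{t-1}(c)+c_t\,\rho_t(k_{t-1}(c)).
$$

The *price* of $F$ on the sequence $a_{1:T}$ is

$$
\Lambda_F(U)=\sup_{\text{plans }c}\Big\{U\sum_{t=1}^Tc_t-k_T(c)\Big\}\ \ge0.\tag{5}
$$

Call $F$ *regular* if at least one of the following holds:

- **(R1)** Deleting entries from a sequence never increases $F$.
- **(R2)** Along every sequence, $F(a_{1:t})/G_t$ is nondecreasing in $t$ once $G_t>0$.

For example, $G^2$, $\sqrt V$ and $G\sqrt T$ satisfy (R1). The budgets $G\max_t\sqrt{A_t/G_t}$ and $G\exp(\max_tG_t/G_{t-1})$, with maxima taken over positive denominators, satisfy (R2).

**Theorem 1.** *For every budget $F$, there is an algorithm that guarantees, for all $T$, all gradient sequences and all $w_\star\in\mathbb R^d$,*

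$$
\mathrm{Regret}_T(w_\star)\le(1+4\delta)\Lambda_F(U)+(1+2\delta)\sum_{t\in J}F(a_{1:t})+O(\mathcal I).\tag{6}
$$

*If $F$ is regular, the same algorithm guarantees*

$$
\mathrm{Regret}_T(w_\star)\le(1+4\delta)\big[\Lambda_F(U)+F(a_{1:T})\big]+O(\mathcal I).\tag{7}
$$

*Apart from one evaluation of $\rho_t$ per round, it uses $O(d)$ space and $O(d)$ time per round.*

The algorithm never computes $\Lambda_F$.

### 3.2 Proof of Theorem 1

We need a one-dimensional learner with hints. The following guarantee is due to Jacobsen and Cutkosky [9], with the tuning of [5]. Appendix B gives a proof.

**Lemma 2.** *There is an algorithm* BASE*, using $O(1)$ space and time per round, with the following property. In round $t$ it receives $h_t\ge h_{t-1}$, outputs $x_t\ge0$, and then receives $z_t\in[-h_t,h_t]$. For every $U\ge0$,*

$$
\sum_{t=1}^Tz_t(x_t-U)\le O\Big(\epsilon h_T+U\sqrt{L'\textstyle\sum_tz_t^2}+Uh_TL'\Big),
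$$

*where $L'$ is defined like $L$, with $3+\sum_tz_t^2/h_t^2$ in place of $N$.*

Following the idea of artificial constraints [2], we truncate the output of BASE at a radius $R_t$. The radius is chosen by playing the following game.

> **Protocol 2. Choosing a radius.** For $t=1,\dots,T$:
> 1. The learner chooses $R_t\ge0$.
> 2. The learner observes $a_t\ge0$ and, if $t\notin J$, a number $b_t\in[0,a_t]$.
>
> The cost against $U\ge0$ is $\mathrm{Cost}(U)=\sum_{t\notin J}b_t(U-R_t)+\sum_{t\in J}a_tR_t$.

**Theorem 3.** *Algorithm 1 below guarantees, for all $U\ge0$,*

$$
\mathrm{Cost}(U)\le(1+4\delta)\Lambda_F(U)+(1+2\delta)\Omega+\frac{3UG}{\delta^2},
\qquad\text{where}\quad
\Omega=\sum_{t\in J}\ \inf_{a\ge a_t}\frac{a_t}{a}F(a_{1:t-1},a).
$$

We now derive Theorem 1 from these two statements.

**Separating direction and magnitude.** We use the reduction of [6]. Let $\nu_1=0$, and let $\nu_{t+1}$ be the projection of $\nu_t-g_t\sqrt{2/V_t}$ onto the unit ball, with no update while $V_t=0$. This adaptive gradient descent has regret at most $2\sqrt{2V}$ against every point of the ball [12, Chapter 4]. Play

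$$
w_t=y_t\nu_t,\qquad y_t=\min(x_t,R_t),
$$

where $x_t$ comes from BASE with hints $h_t$, and $R_t$ comes from Algorithm 1. Put $z_t=\langle g_t,\nu_t\rangle$, so that $|z_t|\le a_t$. Then

$$
\mathrm{Regret}_T(w_\star)\le\sum_{t=1}^Tz_t(y_t-U)+2U\sqrt{2V}.
$$

**Routing the feedback.** We send $\tilde z_t$ to BASE, and we send $a_t$ and (outside jumps) $b_t$ to Algorithm 1. There are three cases.

1. If $t\in J$, set $\tilde z_t=0$. Here $z_t(y_t-U)\le a_tR_t+a_tU$.
2. If $t\notin J$, $x_t>R_t$ and $z_t<0$, set $\tilde z_t=0$ and $b_t=-z_t$. Here $z_t(y_t-U)=b_t(U-R_t)$.
3. Otherwise, set $\tilde z_t=z_t$ and $b_t=0$. Either $y_t=x_t$, or $y_t<x_t$ and $z_t\ge0$. Hence $z_t(y_t-U)\le\tilde z_t(x_t-U)$.

Withholding an outward-pointing gradient, as in case 2, is a device from [3]. Summing over the rounds and using (3),

$$
\sum_tz_t(y_t-U)\le\sum_t\tilde z_t(x_t-U)+\mathrm{Cost}(U)+\frac{UG}{1-\delta}.
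$$

Outside jumps we have $|\tilde z_t|\le a_t\le G_t\le h_t$. Thus Lemma 2 applies, with $L'\le L$ and $h_T\le G/\delta$, and the first sum on the right is $O(\mathcal I)$. By Theorem 3,

$$
\mathrm{Regret}_T(w_\star)\le(1+4\delta)\Lambda_F(U)+(1+2\delta)\Omega+O(\mathcal I).
$$

**Bounding $\Omega$.** Choosing $a=a_t$ in each infimum gives (6).

For (7), we may assume that there is a last jump $\ell$. Under (R1), choose $a=a_\ell$ and note that $(a_{1:t-1},a_\ell)$ is a subsequence of $a_{1:T}$. Under (R2), choose $a=a_t=G_t$. In both cases the term of $\Omega$ indexed by $t$ is at most $(a_t/a_\ell)F(a_{1:T})$. By (3), $\Omega\le F(a_{1:T})/(1-\delta)$. Finally, $(1+2\delta)/(1-\delta)\le1+4\delta$ for $\delta\le1/4$. ∎

### 3.3 Choosing the Radius

The gains $b_tR_t$ are never shown to BASE, so they can be saved to pay for jumps. It is tempting to play the largest radius that the savings allow, but this fails.

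To see why, take $1\ll H\ll n$ and $F(a_{1:t})=G_t+n\max_{n<s\le t}(a_s-H)_+$, with an empty maximum equal to $0$. During $n$ rounds with $a_t=b_t=1$, the affordable radius is $1$ and the savings reach $n$. The affordable radius then rises to $1+n/H$, and one gradient of norm $H$ destroys the savings. The regret against $U=1$ is $n$, whereas (7) promises $\widetilde O(H+\sqrt n)$.

The remedy is to track how hard the savings would be to replace. Besides the savings $K_t$, we keep a number $m_t$, which controls the gradient mass needed to earn back any given fraction of them. When $m_t$ is large, we lower the radius.

> **Algorithm 1.** Set $K_0=m_0=0$. In round $t$:
>
> 1. Compute $P_t=\rho_t((1-\delta)K_{t-1})$.
> 2. If $\delta m_{t-1}>h_t$, set $D_t=\min\{P_t,\ K_{t-1}/(\delta m_{t-1})\}$. Otherwise set $D_t=P_t$.
> 3. Output $R_t=(1+2\delta)D_t$.
> 4. Update according to the type of the round.
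>    - *Free round* ($t\notin J$ and $D_t=P_t$): set $K_t=K_{t-1}+b_tD_t$ and $m_t=m_{t-1}+b_t$.
>    - *Throttled round* ($t\notin J$ and $D_t<P_t$): set $K_t=K_{t-1}+b_tD_t$ and $m_t=m_{t-1}-b_t/(2\delta)$.
>    - *Jump*: let $\theta_t=\min\{1-\delta,\ a_t/(\delta m_{t-1})\}$, with $a_t/0=\infty$. Set $K_t=(1-\theta_t)K_{t-1}$ and $m_t=m_{t-1}/(1-\theta_t)$.

In a throttled round, $b_t\le h_t<\delta m_{t-1}$. Hence $m_t\ge0$ and $K_t\ge0$ throughout.

Let $B_t$ and $B_t'$ be the sums of $b_s$ over the free and the throttled rounds $s\le t$, respectively. Let $\Delta_t$ be the total increase of $m$ over the jumps up to time $t$, and put $\tau_t=B_t-\Delta_t$. The next lemma converts any run of the algorithm into plans.

**Lemma 4.** *For every $t$ and every $\lambda\in(0,1]$, there is a plan $c_1,\dots,c_t$ such that*

$$
k_t(c)\le(1-\delta)\lambda K_t,\qquad 
\sum_{s\le t}c_s\ge(1-\delta)\Big[\tau_t-m_t\Big(\frac1\lambda-1\Big)\Big].\tag{8}
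$$

*Proof.* We use induction on $t$. The case $t=0$ is trivial.

*Free round.* Take the plan for $(t-1,\lambda)$ and append $c_t=(1-\delta)\lambda b_t\le a_t$. By monotonicity, $\rho_t(k_{t-1}(c))\le P_t=D_t$. Therefore

$$
k_t(c)\le(1-\delta)\lambda(K_{t-1}+b_tD_t)=(1-\delta)\lambda K_t.
$$

Both $\tau$ and $m$ increase by $b_t$. The bracket in (8) thus changes by $b_t(2-1/\lambda)\le\lambda b_t$, which proves the second inequality.

*Throttled round.* Let $\xi=b_t/(\delta m_{t-1})\in[0,1]$. Then

$$
K_t=(1+\xi)K_{t-1},\qquad m_t=(1-\xi/2)m_{t-1}\ge\frac{m_{t-1}}{1+\xi},\qquad\tau_t=\tau_{t-1}.
$$

Take the plan for $(t-1,\lambda')$ with $\lambda'=\min\{1,(1+\xi)\lambda\}$, and append $c_t=0$. The first inequality holds because $\lambda'K_{t-1}\le\lambda K_t$. For the second we need $m_{t-1}(1/\lambda'-1)\le m_t(1/\lambda-1)$. This is clear if $\lambda'=1$. Otherwise,

$$
m_{t-1}\Big(\frac1{\lambda'}-1\Big)=\frac{m_{t-1}}{1+\xi}\Big(\frac1\lambda-1-\xi\Big)\le m_t\Big(\frac1\lambda-1\Big).
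$$

*Jump.* Take the plan for $(t-1,\lambda')$ with $\lambda'=(1-\theta_t)\lambda>0$, and append $c_t=0$. We have

$$
\lambda'K_{t-1}=\lambda K_t,\qquad \frac{m_{t-1}}{\lambda'}=\frac{m_t}{\lambda},\qquad\tau_{t-1}+m_{t-1}=\tau_t+m_t.
$$

So both right-hand sides in (8) are unchanged. ∎

*Proof of Theorem 3.* Lemma 4 with $t=T$ and $\lambda=1$, together with (5), gives

$$
U\tau_T-K_T\le\frac{\Lambda_F(U)}{1-\delta}.\tag{9}
$$

Next we bound the total mass $\sum_{t\notin J}b_t$. A jump increases $m$ by $m_{t-1}\theta_t/(1-\theta_t)\le a_t/\delta^2$. By (3),

$$
\Delta_T\le\frac{G}{\delta^2(1-\delta)}.
$$

Since $0\le m_T=B_T+\Delta_T-B'_T/(2\delta)$, we have $B'_T\le2\delta(B_T+\Delta_T)$. Substituting $B_T=\tau_T+\Delta_T$ gives

$$
\sum_{t\notin J}b_t=B_T+B_T'\le(1+2\delta)\tau_T+(1+4\delta)\Delta_T\le(1+2\delta)\tau_T+\frac{3G}{\delta^2}.\tag{10}
$$

It remains to pay for the jumps. We claim that for every $t\in J$ and every $a\ge a_t$,

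$$
a_tD_t\le\theta_tK_{t-1}+\frac{a_t}{a}F(a_{1:t-1},a).
$$

If $\theta_t<1-\delta$, then $\delta m_{t-1}>a_t>h_t$. Step 2 then ensures $a_tD_t\le a_tK_{t-1}/(\delta m_{t-1})=\theta_tK_{t-1}$. If $\theta_t=1-\delta$, the claim follows from $D_t\le P_t$, the definition (4), and $a_t/a\le1$.

Because $K_T=\sum_{t\notin J}b_tD_t-\sum_{t\in J}\theta_tK_{t-1}$, the claim yields

$$
\sum_{t\in J}a_tD_t-\sum_{t\notin J}b_tD_t\le\Omega-K_T.\tag{11}
$$

Combining (10) and (11) with $R_t=(1+2\delta)D_t$,

$$
\mathrm{Cost}(U)\le(1+2\delta)(U\tau_T-K_T+\Omega)+\frac{3UG}{\delta^2}.
$$

Now apply (9) and $(1+2\delta)/(1-\delta)\le1+4\delta$. ∎

## 4 Explicit Bounds

We now apply Theorem 1 to specific budgets. In each case $\rho_t$ has a closed form, so the algorithm needs only $O(d)$ space and time per round. All bounds hold for every $T$ and $w_\star$. The calculations are in Appendix C.

The first result improves (1). Fix $\sigma\ge0$, and call round $t$ an *outlier* if

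$$
a_t>\max\{G_{t-1}/\delta,\ \sigma\sqrt{V_{t-1}}\}.
$$

If $\ell\le T$ is the last outlier, put $S^2=a_\ell\min\{a_\ell,2A_{\ell-1}\}$. If there is none, put $S=0$. Always $S\le G$.

**Theorem 5.** *For every $\gamma>0$ and $\sigma\ge0$, there is an algorithm with*

$$
\mathrm{Regret}_T(w_\star)\le(1+4\delta)\Big[\frac{S^2}{2\gamma}+\frac{\gamma U^2}{2}\Big]+O\big(\mathcal I+\sigma U\sqrt V\,L\big).
$$

To compare with [5, Theorem 1], take $\sigma=0$ and $\delta=1/4$, and let $G_0$ be the initial guess used there. Then $N\le3+\min\{T,V/G_0^2\}$, so $\mathcal I$ is at most a constant times the corresponding terms of that theorem. The rest of (1) is replaced by $S^2/\gamma+\gamma U^2$. Taking $G_0=0$ removes the guess altogether, and with it the range-ratio problem noted in [5].

Two examples show how much smaller $S$ can be than $G$.

- If all gradients have the same norm, then $S=0$.
- Let $\sigma=1$, and let the norms be i.i.d. with a finite, nonzero second moment. Almost surely $a_t^2/t\to0$ while $V_t/t$ has a positive limit. There are then finitely many outliers, and $S$ stays bounded as $T\to\infty$. In contrast, if $\Pr(a_t>x)=x^{-\zeta}$ for $x\ge1$, with $2<\zeta<4$, then $G^2$ has order $T^{2/\zeta}\gg\sqrt T$ in probability.

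In the second example, the statistic $\sum_t(G_t-G_{t-1})^2$ tracked in [8] also has order $T^{2/\zeta}$. Indeed, it lies between $G^2$ and the squared gap between the two largest norms.

The next family contains both the quadratic and the cubic penalties. Let $\kappa>0$ and $p,r\ge0$, with $n=p+r>0$. Define

$$
C=\frac{(1+p)^{1+p}}{(p(1+n))^p},\qquad q_0(x)=\frac{C\kappa x^n}{G^r},
$$

with $C=1$ if $p=0$, and

$$
\Pi(U)=\int_0^{GT}(U-q_0(x))_+\,dx\ \le\ \frac{n}{n+1}\,U\Big(\frac{G^rU}{C\kappa}\Big)^{1/n}.
$$

**Theorem 6.** *There is an algorithm with*

$$
\mathrm{Regret}_T(w_\star)\le(1+4\delta)\big[\kappa G^{1+p}T^r+\Pi(U)\big]+O(\mathcal I).
$$

The case $r=0$ gives the power penalties of [5] without their logarithms. The case $(p,r)=(0,\tfrac12)$ gives $\kappa G\sqrt T+GU^3/(3\kappa^2)$. Corollary 10 shows that the same integral $\Pi(U)$ is necessary.

Finally, a budget may depend on the order of the gradients. Let $\varrho$ be the largest one-step ratio $a_t/G_{t-1}$ over rounds with $G_{t-1}>0$, or $0$ if there are none.

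**Theorem 7.** *For every $\mu>0$, there is an algorithm with*

$$
\mathrm{Regret}_T(w_\star)\le(1+4\delta)\,\frac G2\Big[\mu\varrho+\frac{U^2}{\mu}\Big]+O(\mathcal I).
$$

*Its iterates do not change when all gradients are multiplied by the same positive number.*

## 5 Lower Bounds

The price in Theorem 1 is unavoidable on each individual sequence of norms.

**Theorem 8.** *Let $d\ge3$, and suppose that an algorithm respects the budget $F$. Fix any $a_{1:T}$, any $w_\star$ and any plan $c$. Then there are gradients with $\|g_t\|=a_t$ on which*

$$
\mathrm{Regret}_T(w_\star)\ge U\sum_tc_t-k_T(c).
$$

*In particular, the supremum of the regret over gradients with these norms is at least $\Lambda_F(U)$. If $F$ is nondecreasing in each argument, the same holds in every dimension, with $\|g_t\|\le a_t$.*

The proof is in Appendix A. It also covers randomized algorithms and expected regret, since the regret is linear in the iterates and each iterate can be replaced by its mean.

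Call a real-valued function $\mathcal B(U;a_{1:T})$ *achievable* if some algorithm, in some dimension $d\ge3$, guarantees $\mathrm{Regret}_T(w_\star)\le\mathcal B(\|w_\star\|;a_{1:T})$ for all $T$, all gradients and all $w_\star$.

**Corollary 9.** *Let $\mathcal B$ be achievable, and run the algorithm of Theorem 1 with $F=\mathcal B(0;\cdot)$. In every dimension,*

$$
\mathrm{Regret}_T(w_\star)\le(1+4\delta)\Big[\mathcal B(U;a_{1:T})+\sum_{t\in J}\mathcal B(0;a_{1:t})\Big]+O(\mathcal I).
$$

*If $F$ is regular, the sum can be replaced by $\mathcal B(0;a_{1:T})$.*

*Proof.* Gradients orthogonal to the iterates give zero regret at the origin, so $F\ge0$. The algorithm achieving $\mathcal B$ respects $F$, so Theorem 8 gives $\Lambda_F(U)\le\mathcal B(U;a_{1:T})$. Now apply Theorem 1. ∎

Every achievable bound also satisfies $\mathcal B\ge U\sqrt V$, as one sees by choosing $g_t$ orthogonal to both $w_t$ and $\sum_{s<t}g_s$ [1]. So if $\mathcal B$ is nondecreasing in $U$, it is at least each of $F$, $\Lambda_F(U)$ and $U\sqrt V$. For regular budgets, the optimal guarantees of this kind are therefore

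$$
F+\Lambda_F(U)+U\sqrt V,
$$

up to constant factors, the term $\epsilon G$, and a logarithm on the last summand.

For the polynomial family, the lower bound is explicit.

**Corollary 10.** *Suppose that an algorithm always satisfies $\mathrm{Regret}_t(0)\le\kappa G_t^{1+p}t^r$. For every $G>0$, every $T$ and every $w_\star$, there are gradients of norm at most $G$ on which*

$$
\mathrm{Regret}_T(w_\star)\ge\Pi(U)-(1+n)GU.
$$

Some hypothesis on the algorithm is needed here, because gradient descent tuned to the given pair $(G,U)$ pays no penalty at that pair.

## 6 Discussion

Up to the ideal term, designing a fully unconstrained guarantee amounts to choosing the regret at the origin. That choice determines the affordable radius (4) and the price (5), and Algorithm 1 pays this price while storing only two extra numbers.

The result has three limitations.

1. The budget is met only up to the factor $1+4\delta$ and an additive $O(\epsilon G/\delta^2)$. For irregular budgets it is charged at every jump.
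2. We do not claim that the logarithm in $\mathcal I$, or its dependence on $\delta$, is optimal for every budget.
3. Corollary 9 concerns guarantees expressed through norms. Bounds that also depend on the directions of the gradients, such as those of [14], or on the iterates, would require a different notion of price.

## A Proofs of the Lower Bounds

The argument combines the threat of one large gradient, used in [4, 5, 11], with orthogonal gradients as in [1].

*Proof of Theorem 8.* Let $W_t=-\sum_{s\le t}\langle g_s,w_s\rangle$. After any history with norms $a_{1:t-1}$, the next gradient could have any norm $a>0$ and point along $w_t$. Respecting $F$ therefore requires

$$
a\|w_t\|\le W_{t-1}+F(a_{1:t-1},a)\qquad\text{for all }a>0.
$$

So for $k\ge0$, the inequality $W_{t-1}\le k$ implies $\|w_t\|\le\rho_t(k)$.

Write $w_\star=U\hat u$ with $\|\hat u\|=1$. In round $t$, choose a unit vector $\xi_t$ orthogonal to $\hat u$ and $w_t$, and set

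$$
g_t=-c_t\hat u+\sqrt{a_t^2-c_t^2}\ \xi_t.
$$

Then $\|g_t\|=a_t$ and $W_t\le W_{t-1}+c_t\|w_t\|$. By induction, $W_t\le k_t(c)$. Hence

$$
\mathrm{Regret}_T(w_\star)=U\sum_tc_t-W_T\ge U\sum_tc_t-k_T(c).
$$

If $F$ is nondecreasing in each argument, take $g_t=-c_t\hat u$ instead. Since $F(c_{1:t-1},a)\le F(a_{1:t-1},a)$, the same induction applies. ∎

*Proof of Corollary 10.* Let $Q_0(x)=\int_0^xq_0=xq_0(x)/(1+n)$. For $x>0$,

$$
\inf_{a>0}\Big\{\frac{Q_0(x)}a+\kappa\Big(\frac xG\Big)^ra^p\Big\}=q_0(x).\tag{12}
$$

For $p>0$, the minimizer is $a=x(1+p)/(p(1+n))$, where the two terms equal $pq_0(x)/(1+p)$ and $q_0(x)/(1+p)$. For $p=0$, let $a\to\infty$.

Apply Theorem 8 with $F(a_{1:t})=\kappa G_t^{1+p}t^r$ and $a_t=G$ for all $t$. Put $X_t=G(t+n)$. At $x=X_t$, the infimum in (12) can be restricted to $a\ge G$, and $t\le X_t/G$. Therefore $\rho_t(Q_0(X_t))\le q_0(X_t)$.

Moreover, $Q_0(X_t)+Gq_0(X_t)\le Q_0(X_{t+1})$. By induction, every plan satisfies $k_{t-1}(c)\le Q_0(X_t)$, and hence $\rho_t(k_{t-1}(c))\le q_0(X_t)$.

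Choose $c_t=G$ if $q_0(X_t)<U$, and $c_t=0$ otherwise. The resulting regret is at least

$$
\sum_{t=1}^TG\,(U-q_0(X_t))_+\ \ge\ \int_{X_1}^{X_{T+1}}(U-q_0(x))_+\,dx\ \ge\ \Pi(U)-(1+n)GU.\qquad∎
$$

## B A One-Dimensional Learner with Hints

We prove Lemma 2. In rounds with $h_t=0$, BASE outputs $0$. These rounds have $z_t=0$ and can be discarded.

**The algorithm.** Define

$$
s_t=-\sum_{i\le t}z_i,\qquad v_t=20\Big(h_t^2+\sum_{i<t}z_i^2\Big),\qquad\beta_t=\frac1{\sqrt{20}\,h_t},
$$

$$
N_t=3+\sum_{i<t}\frac{z_i^2}{h_i^2},\qquad\alpha_t=\frac{\epsilon}{\sqrt{N_t}\log^2N_t}.
$$

Let $\phi_\beta(s,v)=\max_{0\le\eta\le\beta}(\eta s-\eta^2v)$. The maximizer $\eta(s,v)$ is $s/(2v)$ clipped to $[0,\beta]$. BASE outputs

$$
x_t=\alpha_t\big(e^{\phi_{\beta_t}(s_{t-1},v_t)}-1\big).
$$

**The potential.** Let $\Psi_\beta(s,v)=\int_{-\infty}^s(e^{\phi_\beta(s',v)}-1)\,ds'$. This function is nonnegative and vanishes for $s\le0$. It is nondecreasing in $\beta$, and it is convex and nonincreasing in $v$. From $\partial_s\phi=\eta$ and $\partial_v\phi=-\eta^2$ we get

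$$
\partial_s^2\Psi=\eta e^\phi,\qquad-\partial_v\Psi=\int_{-\infty}^s\eta^2e^\phi\,ds'.
$$

Put $M=(\eta+v^{-1/2})e^\phi$, and suppose that $\beta^2v\ge1$. At $s=2\sqrt v$ we have $\eta=v^{-1/2}$ and $\phi=1$. Hence $M\le2e/\sqrt v$ for $s\le2\sqrt v$. For larger $s$, we have $\eta\ge v^{-1/2}$ and, almost everywhere, $\partial_s\eta\le1/(2v)\le\eta^2/2$. There $\partial_sM\le\frac52\eta^2e^\phi$. Integrating,

$$
M\le\frac{2e}{\sqrt v}-\frac52\,\partial_v\Psi.\tag{13}
$$

**One round.** Fix $t$ and $\beta=\beta_t$, so that $\beta^2v_t\ge1$. Put $v_t'=v_t+20z_t^2\le2v_t$. For $s$ between $s_{t-1}$ and $s_t$,

$$
\phi(s,v_t)\le\phi(s_t,v'_t)+\beta|z_t|+20\beta^2z_t^2\le\phi(s_t,v'_t)+2,
$$

$$
\eta(s,v_t)\le2\eta(s_t,v_t')+\frac{|z_t|}{2v_t}\le2\eta(s_t,v'_t)+(v_t')^{-1/2}.
$$

Thus $\partial_s^2\Psi(s,v_t)\le2e^2M(s_t,v_t')\le15M(s_t,v'_t)$. Taylor's theorem in $s$ and convexity in $v$ give

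$$
\Psi(s_t,v_t')\le\Psi(s_{t-1},v_t)-\frac{z_tx_t}{\alpha_t}+\frac{15}2z_t^2M(s_t,v_t')+20z_t^2\,\partial_v\Psi(s_t,v_t').
$$

By (13), the last two terms sum to at most $15e\,z_t^2/\sqrt{v'_t}$.

**Summing.** Multiply by $\alpha_t$. Since $\alpha_{t+1}\le\alpha_t$, $\beta_{t+1}\le\beta_t$ and $v_{t+1}\ge v_t'$, the inequalities telescope:

$$
\sum_tz_t(x_t-U)\le Us_T-\alpha_T\Psi_{\beta_T}(s_T,v_T')+15e\sum_t\frac{\alpha_tz_t^2}{\sqrt{v_t'}}.\tag{14}
$$

Let $L_0=\log(1+U/\alpha_T)\le L'$ and $s^*=2\sqrt{v_T'L_0}+L_0/\beta_T$. The choice $\eta=\min\{\beta_T,\sqrt{L_0/v_T'}\}$ shows that $\phi_{\beta_T}(s^*,v_T')\ge L_0$. Hence $\alpha_T\Psi_{\beta_T}(s,v_T')\ge U(s-s^*)$ for all $s$. The first two terms of (14) therefore sum to at most $Us^*$, which has the required order.

For the last term, group the rounds by $h_t\in(H/2,H]$, where $H=2^{-j}h_T$ and $j\ge0$. Within a group, let $\xi_t$ be the sum of $z_i^2/H^2$ over its rounds $i\le t$. Then $N_t\ge2+\xi_t$ and $v_t'\ge H^2(2+\xi_t)$. The group contributes at most

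$$
\epsilon H\int_0^\infty\frac{d\xi}{(2+\xi)\log^2(2+\xi)}=\frac{\epsilon H}{\log2}
$$

to the sum in (14). Adding over $j$ gives $O(\epsilon h_T)$. ∎

## C Proofs of the Explicit Bounds

All three results follow from (6) and the next lemma. We may assume $G>0$.

**Lemma 11.** *Fix $a_{1:T}$. Let $q:[0,\infty)\to[\epsilon,\infty)$ be continuous and nondecreasing, and let $Q(x)=\int_0^xq$. Suppose that $\rho_t(Q(x))\ge q(x)$ whenever $t\le T$ and $0\le x\le A_{t-1}$. Then, for $U>0$,*

$$
\Lambda_F(U)\le\int_0^{A_T}(U-q(x))_+\,dx+UG\log_+(U/\epsilon).
$$

The last term is at most $UGL\le\mathcal I$, and $\Lambda_F(0)=0$. The function $q$ appears only in the analysis, so it may depend on the whole sequence.

*Proof.* Fix a plan $c$. Define $X_0=0$, and define $X_t$ by

$$
Q(X_t)=Q(X_{t-1})+c_tq(X_{t-1}).
$$

Since $q$ is nondecreasing,

$$
c_t\,\frac{q(X_{t-1})}{q(X_t)}\le X_t-X_{t-1}\le c_t.
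$$

In particular $X_t\le A_t$. By induction, $k_t(c)\ge Q(X_t)$. The value of the plan in (5) is thus at most $\sum_tc_t(U-q(X_{t-1}))$.

Put $\hat q_t=\min\{U,q(X_t)\}$. We claim that

$$
c_t\big(U-q(X_{t-1})\big)\le\int_{X_{t-1}}^{X_t}(U-q)_+\,dx+c_tU\Big(1-\frac{\hat q_{t-1}}{\hat q_t}\Big).
$$

If $q(X_t)\ge U$, the last term alone suffices. Otherwise, the integral equals $U(X_t-X_{t-1})-c_tq(X_{t-1})$, and the claim follows from the lower bound on $X_t-X_{t-1}$.

The last term is at most $GU\log(\hat q_t/\hat q_{t-1})$. Summing over $t$ completes the proof. ∎

*Proof of Theorem 5.* Let $H_t=\sigma\sqrt{V_{t-1}}$, and use the budget

$$
F(a_{1:t})=\epsilon a_t+\max_{0\le y\le A_{t-1}/\gamma}\Big\{(a_t-H_t)y-\frac{\gamma y^2}2\Big\}.
$$

The maximum is the convex conjugate, evaluated at $a_t$, of $H_ty+\gamma y^2/2$ restricted to $[0,A_{t-1}/\gamma]$. By biconjugation, for $y\ge0$ we have $\rho_t(k)\ge\epsilon+y$ exactly when $\gamma y\le A_{t-1}$ and $H_ty+\gamma y^2/2\le k$. That is,

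$$
\rho_t(k)=\epsilon+\frac1\gamma\min\Big\{A_{t-1},\ \sqrt{H_t^2+2\gamma k}-H_t\Big\}.
$$

Put $H=\sigma\sqrt V\ge H_t$. Define $q(x)=\epsilon+y$, where $y\ge0$ solves $x=\gamma y+H\log(1+y/\epsilon)$. Then $\gamma y\le x$ and

$$
Q(x)=\gamma\epsilon y+\frac{\gamma y^2}{2}+Hy.
$$

So Lemma 11 applies. Its integral is at most

$$
\int_0^{(U-\epsilon)_+}\big[\gamma y+H\log(1+y/\epsilon)\big]\,dy\le\frac{\gamma U^2}2+\sigma U\sqrt V\,L.
$$

The maximum in the definition of $F$ is zero if $a_t\le H_t$, and it is always at most $a_t\min\{a_t,2A_{t-1}\}/(2\gamma)$. The factor $\min\{a_t,2A_{t-1}\}$ is nondecreasing along $J$. Hence (3) gives

$$
\sum_{t\in J}F(a_{1:t})\le\frac1{1-\delta}\Big[\epsilon G+\frac{S^2}{2\gamma}\Big].
$$

Substitute both estimates into (6). ∎

*Proof of Theorem 6.* Use $F(a_{1:t})=\epsilon a_t+\kappa a_t^{1+p}t^r$. Then

$$
\rho_t(k)=\epsilon+\inf_{a>0}\Big\{\frac ka+\kappa t^ra^p\Big\}=\epsilon+(1+p)(\kappa t^r)^{\frac1{1+p}}(k/p)^{\frac p{1+p}},
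$$

which is read as $\epsilon+\kappa t^r$ when $p=0$.

Take $q=\epsilon+q_0$, so that $Q\ge Q_0$. If $x\le A_{t-1}$, then $x/G\le t$, and (12) gives $\rho_t(Q(x))\ge q(x)$. Since $A_T\le GT$, Lemma 11 yields $\Lambda_F(U)\le\Pi(U)+UGL$. By (3),

$$
\sum_{t\in J}F(a_{1:t})\le\frac{\epsilon G+\kappa G^{1+p}T^r}{1-\delta}.
$$

Substitute into (6). ∎

*Proof of Theorem 7.* Use $F(a_{1:t})=\epsilon a_t+\mu a_t^2/(2G_{t-1})$, for which

$$
\rho_t(k)=\epsilon+\sqrt{2\mu k/G_{t-1}}.
$$

In both formulas, omit the second term when $G_{t-1}=0$.

Take $q(x)=\epsilon+\mu x/G$. The hypothesis of Lemma 11 holds because $Q(x)\ge\mu x^2/(2G)$ and $G_{t-1}\le G$. When $G_{t-1}=0$, only $x=0$ needs to be checked. Hence $\Lambda_F(U)\le GU^2/(2\mu)+UGL$. By (3),

$$
\sum_{t\in J}F(a_{1:t})\le\frac{G(\epsilon+\mu\varrho/2)}{1-\delta},
$$

and (6) gives the regret bound.

Finally, multiply all gradients by a positive constant. By induction, this multiplies $h_t$, $z_t$, $K_t$ and $m_t$ by the same constant and leaves $\nu_t$, $x_t$ and $R_t$ unchanged. ∎
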